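\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}

\title{Limits of conjugate mean-field variational Bayes methods\\ for Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
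Scalable variational Bayes methods for nonlinear Hawkes processes rely on latent variables that make the likelihood conditionally Gaussian. Existing schemes are designed for the sigmoid link, and their credible sets are too narrow in simulations. In this work, we determine how much can be gained by changing the augmentation. We allow every exact Gaussian mixture representation of the likelihood, in histogram models with a Gaussian prior and a fixed number of components. We first show that a continuous link has such a representation if and only if it lies between a Gaussian function and a quadratic one, and we give an explicit scheme for the softplus link. Secondly, we consider smooth increasing links and a fixed, well-specified model observed over a time $T$. The limiting precision matrices of mean-field approximations with a Kullback--Leibler gap $o(T)$ are then exactly the quadratic forms that dominate twice the Kullback--Leibler rate on the whole parameter space. This gives a sharp ceiling on the coverage of credible intervals. Finally, we let the number of bins $J$ grow with $J^2\log T=o(T)$, for bounded smooth links and under a skewness condition. For every augmentation, a mean-field approximation with gap $o(T/J)$ has $L_2$-credible balls whose locally averaged coverage tends to zero. This remains true after a small fixed inflation, which brings the coverage of the exact posterior balls to one.
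\end{abstract}

\section{Introduction}

Multivariate Hawkes processes describe event data in which each event may raise or lower the rate of later ones, such as neuronal spike trains and order flows. In the nonlinear model, the components of $N=(N^1,\dots,N^K)$ have intensities
\begin{equation}\label{eq:hawkes}
\lambda^k_t=\phi_k\Big(\nu_k+\sum_{l=1}^K\int_{-\infty}^{t^-}h_{lk}(t-s)\,dN^l_s\Big),\qquad k=1,\dots,K,
\end{equation}
with known link functions $\phi_k$, and unknown background rates $\nu_k$ and interaction functions $h_{lk}$.

The posterior distribution in this model is expensive to compute. For the sigmoid link, P\'olya-Gamma variables \citep{polson} and a latent Poisson process \citep{adams,donner} turn the likelihood into a mixture of Gaussian functions of the parameter. This leads to mean-field algorithms with explicit updates \citep{malem,zhou}. \citet{srr} established concentration rates for variational posteriors in Hawkes models, and built on this augmentation an adaptive method that handles dozens of components. Two questions remain open in their discussion. The first is whether links such as the softplus or the ReLU have a similar conjugate form, which they consider unlikely. The second is the coverage of the variational credible sets, which is often too low in their experiments.

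It is well known that, for a \emph{given} latent structure and a fixed dimension, mean-field methods underestimate the posterior variance \citep{wangtitt,wangblei,hanyang,pham}. In Hawkes models, however, the latent variables are only a computational device, and one is free to replace them. The exact posterior has Gaussian limits (see \citealp{duverger} for semiparametric results). One could therefore hope for a mixture representation with one dominant Gaussian component, for which the mean-field error would vanish. The results above do not exclude this. On the optimisation side, Gaussian scale mixtures are known to produce quadratic minorants of the log-likelihood \citep{jaakkola,durante,galy}. In logistic regression, the P\'olya-Gamma minorant is the best quadratic one among those built observation by observation \citep{deleeuw,anceschi}. We are not aware of a coverage bound that holds for all augmentations, including those that couple the observations or depend on the data.

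In this work, we give such bounds for histogram models with Gaussian priors and fixed $K$. Our contributions are the following.
\begin{itemize}
\item First, we characterise the continuous links that admit a conjugate augmentation (Theorem~\ref{thm:exist}). The softplus and the ReLU with a positive floor do, while the exact ReLU and the exponential do not. We also identify, up to an arbitrarily small error, all the distributions that conjugate mean-field methods can return (Theorem~\ref{thm:renyi}).
\item Secondly, for smooth increasing links and a fixed well-specified model, we find all the limiting precision matrices of approximations whose Kullback--Leibler gap is $o(T)$, and the smallest achievable gap (Theorem~\ref{thm:fixed}). They depend on the Kullback--Leibler rate far from the truth, and not only on the Fisher information. A sharp bound on the local worst-case coverage of credible intervals follows (Corollary~\ref{cor:cover}).
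\item Finally, our main result concerns $J\to\infty$ bins with $J^2\log T=o(T)$, bounded smooth links, and a skewness condition (Theorem~\ref{thm:np}). Whatever the augmentation, the gap is at least of order $J$, and if it is $o(T/J)$, the locally averaged coverage of $L_2$-credible balls tends to zero. The scheme of \citet{srr} attains the order $J$ (Proposition~\ref{prop:gap}). In this regime, changing the augmentation can thus improve its gap by a constant factor at most, and cannot restore coverage while keeping the gap $o(T/J)$.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setup} describes the model and the class of methods. Section~\ref{sec:links} treats the existence of augmentations, and Section~\ref{sec:main} contains the lower bounds. The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the order on symmetric matrices. We set $\sigma(x)=(1+e^{-x})^{-1}$ and $w(x)=\tanh(x/2)/(2x)\in(0,1/4]$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. The R\'enyi divergence of order infinity is $D_\infty(Q\|Q')=\log\operatorname{ess\,sup}dQ/dQ'$. The number of events of all components in a set $B$ is $N(B)$. Positive constants $c,C$ may change from line to line.

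\section{Conjugate variational inference of multivariate Hawkes processes}\label{sec:setup}

\subsection{The histogram model and the posterior distribution}

We assume that the interaction functions are bounded and supported on $[0,1]$. Under a product prior, the posterior distribution factorises over the components. We therefore study the first component and write $\phi=\phi_1$. A model consists of a set $\cL\subset\{1,\dots,K\}$ of parents and of $J$ bins $B_j=((j-1)/J,j/J]$. Its parameter is $g=(\nu_1,(g_{lj})_{l\in\cL,j\le J})\in\R^p$ with $p=1+|\cL|J$, where $h_{l1}=\sqrt J\sum_jg_{lj}\mathbf 1_{B_j}$ for $l\in\cL$, and $h_{l1}=0$ otherwise. Thus $|g|$ is the $L_2$-norm of the parameter, and we set $\|g\|_\infty=\max(|\nu_1|,\max_l\|h_{l1}\|_\infty)$.

Let $n_{lj}(t)$ be the number of events $s$ of $N^l$ with $t-s\in B_j$. Let $M_t=\sum_{l\in\cL,j}n_{lj}(t)$ and $H_t=(1,(\sqrt Jn_{lj}(t))_{l,j})\in\R^p$. Then
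\[
|g|\le\sqrt{K+1}\,\|g\|_\infty,\qquad \|g\|_\infty\le\sqrt J|g|,\qquad |H_t^\top g|\le(1+M_t)\|g\|_\infty .
\]
We observe $N$ on $[-1,T]$, and the log-likelihood is
\[
L_T(g)=\int_0^T\log\phi(H_t^\top g)\,dN^1_t-\int_0^T\phi(H_t^\top g)\,dt .
\]
The prior is $\Pi=\cN(\mu,\Sigma)$, with density $\pi$. We assume that $|\mu|\le C$ and $(CJ)^{-1}\Id\preceq\Sigma\preceq CJ\,\Id$, which covers the centred Gaussian histogram prior of \citet{srr} in a given model. The posterior $\Pi(\cdot|N)$ has density $\pi_N=e^{L_T}\pi/D_T$, with $D_T=\int e^{L_T}d\Pi$.

\subsection{Conjugate augmentations and mean-field fits}

\begin{definition}
A \emph{conjugate augmentation} is a measure $\xi$ on a space $\mathcal Z$, with measurable matrices $\Omega(z)\succeq0$ and vectors $b(z)$, such that
\begin{equation}\label{eq:aug}
e^{L_T(g)}=\int_{\mathcal Z}\exp\Big\{-\tfrac12g^\top\Omega(z)g+b(z)^\top g\Big\}\,\xi(dz)\qquad\text{for all }g\in\R^p .
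\end{equation}
The augmented posterior $\Pi_A(dg,dz|N)$ is proportional to the integrand times $\Pi(dg)\xi(dz)$.
\end{definition}

All these objects may depend on the data, on $T$ and on the model. We put no computational restriction on them.

\begin{definition}
A \emph{fit} is a conjugate augmentation together with distributions $Q_1$ on $\R^p$ and $Q_2$ on $\mathcal Z$ such that the \emph{gap}
\[
\Delta=KL\big(Q_1\otimes Q_2\,\|\,\Pi_A(\cdot|N)\big)
\]
is finite, and $Q_1$ minimises it given $Q_2$. The fit is \emph{optimal} if $(Q_1,Q_2)$ minimises the gap among all product distributions, for the given augmentation.
\end{definition}

An optimal fit is the augmented mean-field variational posterior of \citet{srr}. Every iterate of coordinate ascent is also a fit, once $Q_1$ has been updated. The gap is the difference between $\log D_T$ and the evidence lower bound. It is the analogue, on the augmented space, of the quantity in condition (A2$'$) of \citet{srr}, which requires in particular that it be $o(T)$. We show below that $Q_1$ is always Gaussian, and we write $Q_1=\cN(m,P^{-1})$. In asymptotic statements, $(m_T,P_T,\Delta_T)$ are measurable functions of the data.

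\section{Conjugate augmentations beyond the sigmoid model}\label{sec:links}

\subsection{Links that admit an augmentation}

\begin{theorem}\label{thm:exist}
Let $\phi:\R\to[0,\infty)$ be continuous and not identically zero, and assume that $N^1$ has an event in $[0,T]$. A conjugate augmentation exists if and only if, for some $C>0$,
\begin{equation}\label{eq:growth}
e^{-C(1+x^2)}\le\phi(x)\le C(1+x^2),\qquad x\in\R .
\end{equation}
In that case, the latent variables can be taken to be one mark per event and a marked point process on $[0,T]$.
\end{theorem}

Condition \eqref{eq:growth} holds for the softplus, for the clipped exponential, and for $\epsilon+(x)_+$ with $\epsilon>0$, which is the version of the ReLU in the first simulation of \citet{srr}. It fails for $(x)_+$ and for $e^x$.

\subsection{An explicit scheme in the softplus model}\label{sec:softplus}

Let $\phi(x)=\theta\log(1+e^x)$ and $x_t=H_t^\top g$. We recall that $\sigma(y)=\frac12\int e^{y/2-\omega y^2/2}p_{PG}(\omega)d\omega$, where $p_{PG}$ is the P\'olya-Gamma density, and that this density tilted by $e^{-\omega y^2/2}$ has mean $w(y)$ \citep{polson}. For each event, we use
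\[
\log(1+e^x)=\int_0^\infty\sigma(x-u)\,du=\frac12\int_0^\infty\!\!\int_0^\infty e^{(x-u)/2-\omega(x-u)^2/2}p_{PG}(\omega)\,d\omega\,du .
\]
For the integral term, we use the L\'evy measure $\varrho(d\omega)=\sum_{k\ge1}e^{-2\pi^2(k-1/2)^2\omega}\,d\omega/\omega$ of the same law \citep[see][]{biane}. The product formula for $\cosh$ gives $\log\cosh(x/2)=\int(1-e^{-\omega x^2/2})\varrho(d\omega)$, and by differentiation $\int\omega e^{-\omega x^2/2}\varrho(d\omega)=w(x)$. If $Z$ is a Poisson process on $[0,T]\times\R_+$ with intensity $\theta\,dt\,\varrho(d\omega)$, Campbell's formula yields
\[
e^{-\int_0^T\phi(x_t)dt}=2^{-\theta T}e^{-\frac\theta2\int_0^Tx_tdt}\;\E\exp\Big\{-\tfrac12\sum_{(t,\omega)\in Z}\omega x_t^2\Big\}.
\]
Together, these identities define a conjugate augmentation. Let $T_i$ be the events of $N^1$ and $y_t(u)^2=(H_t^\top m-u)^2+H_t^\top P^{-1}H_t$. Let $\E_i$ be the expectation under the density proportional to $e^{-u/2}/\cosh(y_{T_i}(u)/2)$ on $\R_+$. Coordinate ascent then reads
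\begin{align*}
P_{\rm new}&=\Sigma^{-1}+\sum_i\E_i\big[w(y_{T_i}(u))\big]H_{T_i}H_{T_i}^\top+\theta\int_0^Tw(y_t(0))H_tH_t^\top dt,\\
P_{\rm new}m_{\rm new}&=\Sigma^{-1}\mu+\sum_i\Big(\tfrac12+\E_i\big[u\,w(y_{T_i}(u))\big]\Big)H_{T_i}-\frac\theta2\int_0^TH_t\,dt .
\end{align*}
Compared with the sigmoid algorithm, this only adds one-dimensional integrals at each event.

\section{Lower bounds for the variational posteriors}\label{sec:main}

\subsection{The distributions that a fit can return}

Let $\mathcal G$ be the set of distributions $\cN(m,P^{-1})$ with $P\succeq\Sigma^{-1}$.

\begin{theorem}\label{thm:renyi}
Let $\phi$ be continuous and satisfy \eqref{eq:growth}.
\begin{enumerate}
\item[(i)] Every fit satisfies $Q_1\in\mathcal G$ and $D_\infty(Q_1\|\Pi(\cdot|N))\le\Delta$.
\item[(ii)] Let $G\in\mathcal G$, $D_\infty(G\|\Pi(\cdot|N))<D<\infty$ and $\epsilon>0$. There is a conjugate augmentation for which optimal fits exist, and all of them satisfy $KL(Q_1\|G)\le\epsilon$ and $D-\epsilon\le\Delta\le D$.
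\end{enumerate}
In particular, the infimum $\Delta_T^*$ of the gap over all fits equals $\inf_{G\in\mathcal G}D_\infty(G\|\Pi(\cdot|N))$.
\end{theorem}

Part (i) is the usual minorisation property of EM and mean-field algorithms. Part (ii) says that it is the only constraint. Optimising over augmentations therefore amounts to finding the Gaussian function of largest mass below the posterior density, a problem studied for log-concave functions by \citet{ivanov}. The constraint also applies where the posterior density is exponentially small, and this is the source of our lower bounds.

\begin{remark}
In (ii), $G$ can be a narrow Gaussian with any centre. An optimal fit can thus be inconsistent under a prior that is perfectly adequate. The reduction of the variational condition to a prior mass condition in \citet[Section 4.2.1]{srr} therefore needs a restriction on the augmentation. Proposition~\ref{prop:gap} bounds the gap of their sigmoid scheme in our settings.
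\end{remark}

\subsection{Models of fixed dimension}

From now on, we work under the following assumption.

\begin{assumption}\label{ass}
Each $\phi_k$ is positive and $C^3$ with $\phi_k'>0$, and the first three derivatives of $\phi_k$ and $\log\phi_k$ are bounded. Under $\PP_0$, the process \eqref{eq:hawkes} is stationary and ergodic, and $N([-1,0))$ has moments of all orders and vanishes with positive probability. The parameter $f_0$ of its first component has $h^0_{l1}=0$ for $l\notin\cL$.
\end{assumption}

The sigmoid and softplus links satisfy the first part. The conditions on $\PP_0$ are standard for bounded links and for subcritical interactions \citep{bremaud,costa,srr21}. Let $x_t^0$ be the argument of $\phi$ in \eqref{eq:hawkes}, computed with $f_0$, and write $(X,H,M)=(x_0^0,H_0,M_0)$. We define
\[
d(x,y)=\phi(x+y)-\phi(x)-\phi(x)\log\frac{\phi(x+y)}{\phi(x)},\qquad
\iota=\frac{\phi'^2}{\phi},\qquad\chi=\frac{3\phi'\phi''}{\phi}-\frac{2\phi'^3}{\phi^2},
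\]
so that $d(x,y)=\iota(x)y^2/2+\chi(x)y^3/6+o(y^3)$ as $y\to0$. For $f\in\R^p$, we denote by $\PP_f$ the law of the process that follows $\PP_0$ until time $0$, after which the parameter of the first component is $f$.

In this subsection, $J$ is fixed and $f_0\in\R^p$. The Kullback--Leibler rate and the Fisher information are
\[
\cK(v)=\E_0\big[d(X,H^\top v)\big],\qquad I=\nabla^2\cK(0)=\E_0\big[\iota(X)HH^\top\big].
\]
The central object is the set of symmetric matrices
\[
\cP=\big\{P:\ v^\top Pv\ge2\cK(v)\ \text{ for all }v\in\R^p\big\}.
\]
It is closed, and it is non-empty because $\nabla^2\cK$ is bounded. Its elements satisfy $P\succeq I$.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass} hold, with $J$ fixed and $f_0\in\R^p$. Then the following hold under $\PP_0$.
\begin{enumerate}
\item[(i)] For every sequence of fits with $\Delta_T=o_P(T)$ and every $\epsilon>0$, we have $(1+\epsilon)P_T/T\in\cP$ with probability tending to one.
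\item[(ii)] For every $P\in\cP$, there is a sequence of conjugate augmentations whose optimal fits satisfy $P_T/T\to P$ and $\Delta_T\to\frac12\log\det(I^{-1}P)$ in probability.
\item[(iii)] $\Delta_T^*\to\Delta^*:=\min_{P\in\cP}\frac12\log\det(I^{-1}P)$ in probability.
\end{enumerate}
\end{theorem}

For $a\ne0$, the largest fraction of the posterior variance of $a^\top g$ that can be recovered is therefore
\[
\rho(a)=\sup_{P\in\cP}\frac{a^\top P^{-1}a}{a^\top I^{-1}a}\le1 .
\]

\begin{corollary}\label{cor:cover}
In the setting of Theorem~\ref{thm:fixed}, every sequence of fits with $\Delta_T=o_P(T)$ satisfies
\[
\lim_{R\to\infty}\limsup_{T\to\infty}\inf_{|f-f_0|\le R/\sqrt T}\PP_f\Big(|a^\top(f-m_T)|\le z_\alpha\sqrt{a^\top P_T^{-1}a}\Big)\le2\Phi\big(z_\alpha\sqrt{\rho(a)}\big)-1,
\]
and the right-hand side cannot be decreased. If $\E_0[\chi(X)(H^\top I^{-1}a)^3]\ne0$, then $\rho(a)<1$ and $\Delta^*>0$.
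\end{corollary}

If $\E_0[\chi(X)]\neq0$, the cubic form in this condition is not identically zero, so $\rho(a)<1$ for almost every $a$. We look at a neighbourhood of $f_0$ because, by Theorem~\ref{thm:renyi}, a fit can be centred at any prescribed point.

\begin{remark}
The condition $\Delta_T=o_P(T)$ cannot be weakened to $O_P(T)$. Let $\hat f$ be the posterior mode. Lemmas~\ref{lem:lik}(a) and~\ref{lem:laplace} below give $D_\infty(G\|\Pi(\cdot|N))=O_P(T)$ for $G=\cN(\hat f,(TI)^{-1})$, and Theorem~\ref{thm:renyi}(ii) applies to this $G$.
\end{remark}

\subsection{Models of growing dimension}

We now let $J=J_T\to\infty$. Let $f_{0,J}\in\R^p$ be the histogram projection of $f_0$, and let
\[
\Lambda_T=\cN(f_{0,J},\tau_T^2\Id),\qquad T\tau_T^2\to\infty,\qquad J\tau_T\to0 .
\]
We evaluate coverage under the joint law $\bar\PP$ of $f\sim\Lambda_T$ and $N\sim\PP_f$. When the interaction functions of $f_0$ are continuous, this averages the frequentist coverage over parameters that converge uniformly to $f_0$. Since $f$ belongs to the model, there is no approximation bias. We define the variational and exact credible radii by
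\[
Q_1\big(|g-m_T|\le r_T\big)=1-\alpha,\qquad\Pi\big(|g-\hat f|\le r_T^\Pi\,\big|\,N\big)=1-\alpha,
\]
where $\hat f$ is a maximiser of $\pi_N$.

\begin{theorem}\label{thm:np}
Let Assumption~\ref{ass} hold with bounded links and functions $h^0_{l1}$ that are continuous on $[0,1]$. Assume that $J\to\infty$, that $J^2\log T=o(T)$, and that
\begin{equation}\label{eq:skew}
\E_0\big[M\chi(X)\big]\ne0 .
\end{equation}
There is $\epsilon_0>0$, which does not depend on the augmentations, such that the following hold under $\bar\PP$.
\begin{enumerate}
\item[(i)] For every sequence of fits with $\Delta_T=o_P(T/J)$,
\[
\bar\PP\big(|f-m_T|\le(1+\epsilon_0)r_T\big)\xrightarrow[T\to\infty]{}0 .
\]
\item[(ii)] For every $\epsilon>0$, $\ \bar\PP\big(|f-\hat f|\le(1+\epsilon)r_T^\Pi\big)\to1$.
\item[(iii)] For every sequence of fits, $\ \bar\PP(\Delta_T\ge\epsilon_0J)\to1$.
\end{enumerate}
\end{theorem}

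Theorem~\ref{thm:np} does not follow from Theorem~\ref{thm:fixed}, because a loss of variance in $o(J)$ directions has no first-order effect on the radius. The main step is to show that $P_T$ exceeds the Fisher information of the sample by a fixed factor in a fixed proportion of the directions. For this, we test the minorant on random, skewed perturbations of the bin heights.

\subsection{Applications to the sigmoid and softplus models}

We first check that the standard schemes satisfy our conditions on the gap.

\begin{proposition}\label{prop:gap}
For the sigmoid augmentation of \citet{srr}, the infimum of the gap over product distributions is $O_P(J)$, in the settings of Theorems~\ref{thm:fixed} and~\ref{thm:np}. The same holds for the softplus augmentation of Section~\ref{sec:softplus} in the setting of Theorem~\ref{thm:fixed}.
\end{proposition}

Let $\phi=\theta\sigma$, a slope and a shift being absorbed in the parameter. Then
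\[
\iota=\theta\sigma(1-\sigma)^2,\qquad\chi=\theta\sigma(1-\sigma)^2(1-4\sigma).
\]
Suppose that $\cL\neq\emptyset$, that the functions $h^0_{l1}$ are non-negative, and that $\phi(\nu_1^0)>\theta/4$. Then $\chi(X)<0$ almost surely, so \eqref{eq:skew} holds and $\E_0[\chi(X)]\ne0$. For the link $20\,\sigma(0.1(x-10))$ discussed in \citet[Section 3]{srr}, this includes every excitatory parameter with $\nu_1^0>0$.

The ceiling of Corollary~\ref{cor:cover} is explicit in the model without parents, where $\rho=\inf_{y\ne0}\iota(\nu)y^2/(2d(\nu,y))$ with $\nu=\nu_1^0$. At $\nu=0$, the choice $y=-2$ gives $\rho\le0.744$, and the ceiling for $95\%$ intervals is below $0.91$. At $\nu=2$, the choice $y=-6$ gives $\rho\le0.088$ and a ceiling below $0.44$. As $\nu\to\infty$, the choice $y=-2\nu$ gives $\rho=O(\nu e^{-2\nu})$. The loss is therefore severe when the link saturates.

\section{Discussion}

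In this paper, we studied all exact Gaussian augmentations of the Hawkes likelihood at once. Conjugacy is available for many more links than the sigmoid, including the softplus. However, it forces the variational density, up to the factor $e^\Delta$, to lie below the posterior density everywhere. Under our skewness and gap conditions, this leads to intervals that under-cover in fixed dimension, and to balls with vanishing coverage in growing dimension.

Our results have several restrictions. The number of components is fixed, and the model is given rather than selected from the data. Theorem~\ref{thm:np} requires bounded links and $J^2\log T=o(T)$, and we have not computed the best $\epsilon_0$. We do not know whether its condition $\Delta_T=o_P(T/J)$ can be relaxed to $o_P(T)$. Finally, the bounds do not apply to truncated Gaussian conditionals, to Gaussian approximations fitted without latent variables, or to covariance corrections such as that of \citet{giordano}. These are the natural places to look for calibrated and scalable methods.

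\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Theorems~\ref{thm:exist} and~\ref{thm:renyi}}

\begin{lemma}\label{lem:fill}
Let $r$ be continuous on $\R^p$ with $r(g)\ge e^{-C(1+|g|^2)}$, and let $s>0$. Then $r=\sum_{j\ge1}\beta_j\gamma_j$ pointwise, where $\beta_j>0$ and $\gamma_j$ is a Gaussian density with covariance $s_j^2\Id$, $s_j\le s$.
\end{lemma}

\begin{proof}
Fix $n\ge1$, and a continuous $\psi:\R^p\to[0,1]$ equal to $1$ on $\{|g|\le n\}$ and to $0$ outside $\{|g|\le n+1\}$. For small $t\le s$, the convolution of $\psi r/2$ with $\cN(0,t^2\Id)$ is at most $0.6\,r$ on $\{|g|\le n+2\}$ and at least $0.4\,r$ on $\{|g|\le n\}$. We discretise the mixing measure, keeping its mass $W$ and keeping its support in $\{|g|\le n+1\}$. This gives a finite mixture $u$ with $u\le3r/4$ on the first set and $u\ge r/4$ on the second. For $|g|>n+2$,
\[
u(g)\le W(2\pi t^2)^{-p/2}e^{-(|g|-n-1)^2/(2t^2)}\le\tfrac34r(g),
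\]
provided $t$ was chosen small enough. The remainder $r-u\ge r/4$ satisfies the assumptions again. Iterating with $n=1,2,\dots$, we obtain remainders that tend to zero pointwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Suppose that \eqref{eq:aug} holds. Since $\phi\not\equiv0$, the measure $\xi$ is not zero. Restricting the integral to a set of positive measure where $\Omega$ and $b$ are bounded gives $e^{L_T(g)}\ge e^{-C(1+|g|^2)}$. At $g=(x,0,\dots,0)$, this reads $\phi(x)^ne^{-T\phi(x)}\ge e^{-C(1+x^2)}$, where $n\ge1$ is the number of events. The left-hand side is at most $\phi(x)^n$, and also at most $C'e^{-T\phi(x)/2}$. This gives \eqref{eq:growth}.

Conversely, under \eqref{eq:growth}, let $\psi(x)=1+C(1+x^2)-\phi(x)\ge1$. With $x_t=H_t^\top g$,
\[
e^{L_T(g)}=e^{-\int_0^T(1+C+Cx_t^2)dt}\prod_i\phi(x_{T_i})\sum_{k\ge0}\frac1{k!}\int_{[0,T]^k}\prod_{j=1}^k\psi(x_{t_j})\,dt_1\cdots dt_k .
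\]
Expand $\phi$ and $\psi$ by Lemma~\ref{lem:fill} in dimension one. Each resulting term is the exponential of a concave quadratic function of $g$. The latent variable consists of the times $t_j$ and of the indices of the mixture components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
(i) Let $S(g)=KL(Q_2\|\Pi_A(\cdot|g,N))\ge0$. By the chain rule,
\begin{equation}\label{eq:chain}
KL\big(Q_1\otimes Q_2\|\Pi_A(\cdot|N)\big)=KL\big(Q_1\|\Pi(\cdot|N)\big)+\int S\,dQ_1 .
\end{equation}
Moreover,
\[
S(g)-L_T(g)=\int\Big[\log\frac{dQ_2}{d\xi}+\tfrac12g^\top\Omega g-b^\top g\Big]dQ_2 .
\]
If \eqref{eq:chain} is finite, the bracket is $Q_2$-integrable for $g$ in a set of positive Lebesgue measure. The coefficients of a quadratic polynomial are linear combinations of finitely many of its values on such a set, so they are all integrable. Hence $L_T-S$ is quadratic, with Hessian $-\int\Omega\,dQ_2$. The unique minimiser of \eqref{eq:chain} in $Q_1$ has density $q=e^\Delta\pi_Ne^{-S}$, where $\Delta$ is the minimum. It is Gaussian with precision $\Sigma^{-1}+\int\Omega\,dQ_2$, and $q\le e^\Delta\pi_N$.

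(ii) Let $\gamma_0$ be the density of $G$ and $\beta_0=e^{-D}$. The function $r=\pi_N-\beta_0\gamma_0$ is continuous and bounded below by a positive multiple of $\gamma_0$. Lemma~\ref{lem:fill} gives $\pi_N=\sum_{j\ge0}\beta_j\gamma_j$, where we take $s<1$ with $s^{-2}\Id\succeq\Sigma^{-1}$. Then $e^{L_T}=D_T\sum_j\beta_j\gamma_j/\pi$ is a conjugate augmentation with latent variable $j$. Minimising the gap over $Q_2$ gives $-\log F(Q_1)$, where
\[
F(Q_1)=\beta_0e^{-KL(Q_1\|G)}+F_1(Q_1),\qquad F_1(Q_1)=\sum_{j\ge1}\beta_je^{-KL(Q_1\|\gamma_j)} .
\]
By the proof of (i), a non-Gaussian $Q_1$ with finite gap can be strictly improved to a Gaussian one. So let $Q_1$ be Gaussian, with density $q$. If its covariance has an eigenvalue at least $s$, then $KL(Q_1\|\gamma_j)\ge\frac12(s^{-1}-1+\log s)$ for all $j\ge1$, and $\sum_j\beta_j=1$. Otherwise, Jensen's inequality for the convex log-sum-exp function gives
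\[
\log F_1(Q_1)\le\int\log(r/q)\,dQ_1\le\log\sup\pi_N+\tfrac p2\log(2\pi es).
\]
Here $\sup\pi_N<\infty$, since $e^{L_T}$ grows at most polynomially. For small $s$, we thus have $F_1\le(1-e^{-\epsilon})\beta_0$ on all Gaussian distributions. It follows that $\beta_0\le F(G)\le\sup F\le e^\epsilon\beta_0$, and that $F(Q_1)\ge\beta_0$ implies $KL(Q_1\|G)\le\epsilon$. The Gaussian distributions with this last property form a compact set, on which $F$ is continuous. The supremum is therefore attained.
\end{proof}

\subsection{Technical lemmas}

We treat two settings together, both under Assumption~\ref{ass} and with data from $\PP_f$.
\begin{itemize}
\item[(F)] $J$ is fixed and $f=f_0\in\R^p$.
\item[(G)] The links are bounded by $\bar\theta$, $J\to\infty$, $J^2\log T=o(T)$, and $f=f_T\in\R^p$ is any sequence with $\|f-f_0\|_\infty\to0$.
\end{itemize}
In both settings, $J\log T=o(T/J)$, and the numbers of events in unit intervals have uniformly bounded moments. We write $x_t=H_t^\top f$, so that $\phi(x_t)\le C(1+M_t)$, and
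\[
d\tilde N_t=dN_t^1-\phi(x_t)dt,\qquad \hat I=\frac1T\int_0^T\iota(x_t)H_tH_t^\top dt,\qquad\ell=\log\pi_N .
\]
We abbreviate ``with probability tending to one'' to w.h.p. The constants do not depend on the sequence $f_T$.

\begin{lemma}\label{lem:lln}
Let $F_t$ be a fixed measurable function of the configuration of $N$ on $[t-4,t)$, seen from $t$, and bounded by a polynomial in $N([t-4,t))$. Then $T^{-1}\int_0^TF_t\,dt\to\E_0F_0$ in probability.
\end{lemma}

\begin{proof}
In (F), this is the ergodic theorem. In (G), we construct processes with laws $\PP_f$ and $\PP_0$ from a common past, by thinning the same Poisson measures of rate $\bar\theta$. Their configurations over the last unit of time agree at time $0$, and after every unit interval without Poisson points. While these configurations agree, the intensities differ by at most $C(1+M_t)\|f-f_0\|_\infty$. Looking back $R$ unit intervals from $t-4$, or until time $0$, we see that the processes differ on $[t-4,t)$ with probability at most
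\[
(1-e^{-K\bar\theta})^R+C(R+4)\|f-f_0\|_\infty .
\]
Since $R$ is arbitrary, this probability tends to zero uniformly in $t$. By the Cauchy--Schwarz inequality, the two time averages differ by $o(1)$ in $L_1$.
\end{proof}

\begin{lemma}\label{lem:lik}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\int_0^T(1+M_t)H_tH_t^\top(dt+dN^1_t)\preceq CT\,\Id$. For all $g,g'\in\R^p$, we have $|\nabla L_T(g)|\le CT$, $\|\nabla^2L_T(g)\|\le CT$ and $\|\nabla^2L_T(g)-\nabla^2L_T(g')\|\le CT\|g-g'\|_\infty$.
\item[(b)] $c\,\Id\preceq\hat I\preceq C\,\Id$. Moreover, $|\nabla L_T(f)|=O_P(\sqrt{TJ})$ and $\|\nabla^2L_T(f)+T\hat I\|=O_P(J\sqrt T)$.
\item[(c)] $\log D_T\ge\sup_{\|g-f\|_\infty\le1}L_T(g)-CJ\log T$.
\item[(d)] For each $\epsilon>0$, $\ \Pi(\|g-f\|_\infty>\epsilon\,|N)\le e^{-c_\epsilon T/J}$ with $c_\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Cauchy--Schwarz, $(H_t^\top v)^2\le(1+M_t)(v_0^2+J\sum_{l,j}n_{lj}(t)v_{lj}^2)$, where $v_0$ is the first coordinate of $v$. It thus suffices to bound by $CT$ the quantities
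\[
W_0=\int_0^T(1+M_t)^2(dt+dN_t^1),\qquad W_{lj}=J\int_0^T(1+M_t)^2n_{lj}(t)(dt+dN^1_t).
\]
Each event spends a time $1/J$ in each bin. Hence, for every $k$ and all $l,j$,
\[
J\int_0^T(1+M_t)^kn_{lj}(t)\,dt\le\sum_{\text{events }s\in[-1,T]}\big(1+N([s-1,s+1])\big)^k\le\int_0^{T+2}\big(1+N([t-4,t))\big)^{k+1}dt .
\]
The right-hand side has mean $O(T)$, and it is at most $CT$ w.h.p.\ by Lemma~\ref{lem:lln}. This bounds the $dt$ part of $W_{lj}$ and the compensator of its $dN^1$ part, simultaneously in $l,j$. It also shows that each martingale part has variance $O(JT)$. These variances sum to $O(J^2T)=o(T^2)$, so $\max W_{lj}\le CT$ w.h.p. The same argument applies to $W_0$. The other bounds follow by differentiating $L_T$, since the derivatives of $\phi$ and $\log\phi$ are bounded. For the gradient, we use Cauchy--Schwarz once more.

(b) We call \emph{cells} the sets of times $\{M_t=0\}$ and $\{M_t=n_{lj}(t)=1\}$ in $[0,T]$, and denote their lengths by $t_0$ and $t_{lj}$. By Lemma~\ref{lem:lln}, $t_0\ge cT$ w.h.p. Consider the event that $[t-4,t)$ contains a single point, which belongs to $N^l$ and lies in $[t-3,t-2)$. It has positive $\PP_0$-probability. By Lemma~\ref{lem:lln}, w.h.p.\ at least $cT$ events of $N^l$ in $[0,T-1]$ have no other event within distance one. Each of them contributes $1/J$ to every $t_{lj}$, so $\min t_{lj}\ge cT/J$. On the cells, $x_t$ is bounded and $\iota(x_t)\ge c$. Therefore
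\[
v^\top\hat Iv\ge c\Big(v_0^2+\frac1J\sum_{l,j}(v_0+\sqrt Jv_{lj})^2\Big)\ge c'|v|^2 .
\]
The upper bound follows from (a), as $\iota=\phi'(\log\phi)'$ is bounded. Finally,
\[
\nabla L_T(f)=\int_0^T(\log\phi)'(x_t)H_t\,d\tilde N_t,\qquad\nabla^2L_T(f)+T\hat I=\int_0^T(\log\phi)''(x_t)H_tH_t^\top d\tilde N_t .
\]
Since $|H_t|^2\le J(1+M_t)^2$, their squared Euclidean and Frobenius norms have means $O(TJ)$ and $O(TJ^2)$.

(c) Let $Q=\cN(g,\Id/T)$. Jensen's inequality gives $\log D_T\ge\int L_T\,dQ-KL(Q\|\Pi)$. By (a), $\int L_T\,dQ\ge L_T(g)-Cp$. The conditions on the prior give $KL(Q\|\Pi)\le CJ\log T$.

(d) Write $L_T(g)-L_T(f)=A_1(g)+A_2(g)$, where $A_1$ collects the times with $M_t\le1$. The variable $e^{A_2(g)}$ is the terminal value of a non-negative local martingale started at one. Hence $\int e^{A_2}d\Pi=O_P(1)$.

On a cell $a$, the intensity under $g$ is a constant $u_a(g)$, equal to $\phi(\nu_1)$ or to $\phi(\nu_1+\sqrt Jg_{lj})$. Let $N_a$ be the number of events of $N^1$ in the cell, $\hat u_a=N_a/t_a$, and $\kappa(u,u')=u'-u-u\log(u'/u)\ge0$. Then
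\[
A_1(g)=\sum_at_a\big[\kappa(\hat u_a,u_a(f))-\kappa(\hat u_a,u_a(g))\big].
\]
We have $\E\sum_a(N_a-t_au_a(f))^2=\E\sum_at_au_a(f)=O(T)$, and $t_a\ge cT/J$ w.h.p. Thus $\sum_at_a(\hat u_a-u_a(f))^2=O_P(J)$ and $\max_a|\hat u_a-u_a(f)|=o_P(1)$. As $\kappa(u,u')\le(u-u')^2/u'$, the first terms in $A_1$ sum to $O_P(J)$.

If $\|g-f\|_\infty>\epsilon$, the arguments of $\phi$ under $g$ and $f$ differ by more than $\epsilon/2$ on some cell. Since $\phi$ is strictly increasing and $f$ is bounded, $\kappa(\hat u_a,u_a(g))\ge c_\epsilon$ on that cell. So $A_1(g)\le-c_\epsilon'T/J+O_P(J)$, uniformly over such $g$. We conclude with (c).
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $R_T\to\infty$ with $R_T^3J/\sqrt T\to0$. Let $\cB=\{g:|g-\hat f|\le R_T\sqrt{J/T}\}$, and let $\gamma$ be the density of $\Gamma=\cN(\hat f,(T\hat I)^{-1})$. Then $|\hat f-f|=O_P(\sqrt{J/T})$, $\ \Gamma(\cB)=1-o_P(1)$, and $\sup_{\cB}|\log(\pi_N/\gamma)|=o_P(J)$.
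\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lik}(a,b), for all $g$,
\begin{equation}\label{eq:hess}
\|\nabla^2\ell(g)+T\hat I\|\le CT\|g-f\|_\infty+O_P(J\sqrt T).
\end{equation}
So, for some $\epsilon_1\le1/2$, we have w.h.p.\ $\nabla^2\ell\preceq-cT\,\Id$ on $U=\{\|g-f\|_\infty\le\epsilon_1\}$. The set $U$ has volume at most one and posterior mass at least $1/2$, so $\ell(\hat f)\ge-\log2$. Since $\nabla\ell(\hat f)=0$ and $\|\nabla^2\ell\|\le CT$, the Euclidean ball of radius $T^{-1/2}$ around $\hat f$ has posterior mass at least $e^{-CJ\log T}$. By Lemma~\ref{lem:lik}(d), this ball meets $\{\|g-f\|_\infty\le\epsilon_1/2\}$. Hence $\hat f\in U$, and strong concavity gives $|\hat f-f|\le|\nabla\ell(f)|/(cT)=O_P(\sqrt{J/T})$.

On $\cB$, we have $\|g-f\|_\infty=O_P(R_TJ/\sqrt T)$. By \eqref{eq:hess}, $\log(\pi_N/\gamma)=\zeta+o_P(J)$ uniformly on $\cB$, with $\zeta=\ell(\hat f)-\log\gamma(\hat f)$. Markov's inequality gives $\Gamma(\cB)\to1$, so $\zeta\le o_P(J)$. On $U$, we have $\ell(g)\le\ell(\hat f)-cT|g-\hat f|^2/2$. This gives $\Pi(U\setminus\cB|N)\le e^{CJ-cR_T^2J/4}\to0$. Therefore $\Pi(\cB|N)\to1$, and $\zeta\ge-o_P(J)$.
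\end{proof}

\begin{lemma}\label{lem:fit}
Uniformly over all fits,
\begin{equation}\label{eq:det}
\Delta\ge\tfrac12\log\det\big((T\hat I)^{-1}P\big)-o_P(J).
\end{equation}
Let $\delta_T\to0$. Uniformly over the fits with $\Delta\le\delta_TT/J$, we have $\|m-f\|_\infty=o_P(1)$ and, w.h.p.,
\begin{equation}\label{eq:key}
\tfrac12v^\top Pv\ge\max\{L_T(f),L_T(m)\}-L_T(m+v)-o(T/J)\qquad\text{for all }v\in\R^p,
\end{equation}
where the remainder does not depend on $v$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:renyi}(i), the density $q$ of $Q_1$ satisfies $q\le e^\Delta\pi_N$. Thus $\Delta\ge\log q(m)-\ell(\hat f)$, and Lemma~\ref{lem:laplace} gives \eqref{eq:det}. By Lemma~\ref{lem:lik}(d), $Q_1(\|g-f\|_\infty\le\epsilon)>1/2$ w.h.p. A closed convex set of Gaussian mass above $1/2$ contains the mean, so $\|m-f\|_\infty\le\epsilon$. Finally, $P\succeq\Sigma^{-1}$ implies $q(m)\ge\sup\pi$. The inequality $q(m+v)\le e^\Delta\pi_N(m+v)$ then gives $\frac12v^\top Pv\ge\log D_T-L_T(m+v)-\Delta$. We conclude with Lemma~\ref{lem:lik}(c).
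\end{proof}

\subsection{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:cover}}

We are in setting (F). By the ergodic theorem, $\hat I\to I$, so $I\succ0$. As $d(x,y)>0$ for $y\neq0$, it follows that $\cK(v)>0$ for $v\ne0$. The function $\cK$ is Lipschitz and $C^3$. For each $v$, the ergodic theorem and a martingale variance bound give $-\nabla^2L_T(f_0+v)/T\to\nabla^2\cK(v)$ in probability. By Lemma~\ref{lem:lik}(a), the convergence is uniform on compact sets. Integrating, $(L_T(f_0)-L_T(f_0+v))/T\to\cK(v)$ uniformly on compact sets.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) By Lemma~\ref{lem:fit}, $v^\top P_Tv/T\ge2\cK(v)-o_P(1)$ uniformly on compact sets. For fixed $0<r<1<R$, we deduce that w.h.p.
\[
\sqrt{1+\epsilon}\;v^\top P_Tv/T\ge2\cK(v),\qquad r\le|v|\le R .
\]
If $r$ is small, Taylor's formula gives $\cK(v)/|v|^2\le\sqrt{1+\epsilon}\,\cK(rv/|v|)/r^2$ for $0<|v|<r$, which handles these vectors. The case $|v|=1$ gives $P_T/T\succeq c\,\Id$, with $c$ independent of $R$. Since $\cK(v)\le C|v|$, this handles $|v|>R$ when $R$ is large.

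(ii) Fix $P\in\cP$ and $\epsilon>0$. Taylor's formula with integral remainder gives, uniformly in $|v|\le R$,
\[
\ell(\hat f)-\ell(\hat f+v)=T\cK(v)+o_P(T)|v|^2 .
\]
For $|v|>R$, the left-hand side is at most $CT|v|+C|v|^2$. Taking $R$ large, we obtain w.h.p.
\[
\ell(\hat f)-\ell(\hat f+v)\le\tfrac12(1+\epsilon)T\,v^\top Pv\qquad\text{for all }v .
\]
Let $G=\cN(\hat f,((1+\epsilon)TP)^{-1})$, which belongs to $\mathcal G$ for large $T$. The ratio of its density to $\pi_N$ is largest at $\hat f$. By Lemma~\ref{lem:laplace},
\[
D_\infty\big(G\|\Pi(\cdot|N)\big)=\tfrac12\log\det\big((1+\epsilon)I^{-1}P\big)+o_P(1).
\]
Let $\epsilon\to0$ slowly, and apply Theorem~\ref{thm:renyi}(ii) with $D=D_\infty(G\|\Pi(\cdot|N))+1/T$ and tolerance $1/T$. Since $KL(Q_1\|G)\to0$, we get the two limits, and also $\sqrt T(m_T-\hat f)\to0$.

(iii) The minimum is attained, because $\cP$ is closed and the sets $\{P\succeq I:\det P\le C\}$ are compact. The upper bound follows from (ii). The proof of (i) is uniform over the fits with $\Delta\le\Delta^*+1$. For these fits, \eqref{eq:det} gives $\Delta\ge\Delta^*-\frac p2\log(1+\epsilon)-o_P(1)$, for every $\epsilon>0$.
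\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
The score $\nabla L_T(f_0)$ is a martingale with stationary, ergodic, square-integrable increments, so $\nabla L_T(f_0)/\sqrt T\Rightarrow\cN(0,I)$. With the convergence of the Hessian, this shows that the family $\PP_{f_u}$, $f_u=f_0+u/\sqrt T$, is locally asymptotically normal with information $I$ \citep[see also][]{ogata}. For such a family, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdvw} states that, for any statistics $Z_T$ and any $y>0$,
\[
\sup_{F\subset\R^p\text{ finite}}\liminf_{T\to\infty}\max_{u\in F}\PP_{f_u}\big(\sqrt T|Z_T-a^\top f_u|>y\big)\ge2-2\Phi\big(y/\sqrt{a^\top I^{-1}a}\big).
\]
By Theorem~\ref{thm:fixed}(i) and contiguity, $Ta^\top P_T^{-1}a\le(1+\epsilon)\rho(a)\,a^\top I^{-1}a$ w.h.p.\ under each $\PP_{f_u}$. Taking $Z_T=a^\top m_T$ and letting $\epsilon\to0$ proves the bound.

The fits of Theorem~\ref{thm:fixed}(ii) satisfy $\sqrt T(m_T-f_0)=I^{-1}\nabla L_T(f_0)/\sqrt T+o_P(1)$. By Le Cam's third lemma, $\sqrt T(m_T-f_u)\Rightarrow\cN(0,I^{-1})$ under $\PP_{f_u}$, along bounded sequences $u$. Their coverage thus tends to $2\Phi(z_\alpha(a^\top P^{-1}a/a^\top I^{-1}a)^{1/2})-1$. Since $P\in\cP$ is arbitrary, the bound is sharp.

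Suppose now that $\rho(a)=1$. Let $v=I^{-1}a$, and take $P_n\in\cP$ such that $v_n=P_n^{-1}a$ satisfies $a^\top v_n\to a^\top v$. As $I\preceq P_n$, we have $(v_n-v)^\top I(v_n-v)\le a^\top v-a^\top v_n\to0$. Passing to the limit in $2\cK(tv_n)\le t^2a^\top v_n$ gives $2\cK(tv)\le t^2v^\top Iv$ for all real $t$. The third derivative of $t\mapsto\cK(tv)$ at zero must then vanish, and it equals $\E_0[\chi(X)(H^\top v)^3]$. Finally, $\rho(a)<1$ implies $I\notin\cP$, hence $\Delta^*>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

The set $\{|f-f_{0,J}|\le2\tau_T\sqrt p\}$ has $\Lambda_T$-probability tending to one, and $\|f-f_0\|_\infty\to0$ uniformly on it. The lemmas hold along every sequence in setting (G). They therefore hold uniformly on this set, and hence under $\bar\PP$. In Steps 1--3, we fix $\delta_T\to0$ and consider the fits with $\Delta\le\delta_TT/J$. Let $\kappa_1,\dots,\kappa_p$ be the eigenvalues of $\hat I^{-1/2}P\hat I^{-1/2}/T$, with orthonormal eigenvectors $e_1,\dots,e_p$.

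\paragraph{Step 1: $\min_i\kappa_i\ge1-o_P(1)$.} Let $|v|=\epsilon/\sqrt J$, so that $\|v\|_\infty\le\epsilon$. We add \eqref{eq:key} for $v$ and $-v$, and use Lemma~\ref{lem:lik}(a,b) and $\|m-f\|_\infty=o_P(1)$:
\begin{align*}
v^\top Pv&\ge2L_T(m)-L_T(m+v)-L_T(m-v)-o(T/J)\\
&\ge Tv^\top\hat Iv-T(C\epsilon+o_P(1))|v|^2-o(T/J).
\end{align*}
Dividing by $T|v|^2=T\epsilon^2/J$ gives $P/T\succeq\hat I-(C\epsilon+o_P(1))\Id$. Since $\epsilon$ is arbitrary and $\hat I\succeq c\,\Id$, the claim follows.

\paragraph{Step 2: a random skewed perturbation.} Let $Y$ be a bounded random variable with $\E Y=0$ and $\E Y^3=1$. For $\beta\in\R$, let $S_n$ be a sum of $n$ independent copies of $\beta Y$, and let
\[
F(x,n)=\E\big[d(x,S_n)-\tfrac12\iota(x)S_n^2\big].
\]
Since $\phi$ is bounded, $|d(x,y)-\iota(x)y^2/2|\le C|y|^3$. As $\E S_n^3=n\beta^3$, dominated convergence gives $\E_0F(X,M)=\beta^3\E_0[M\chi(X)]/6+o(\beta^3)$ when $\beta\to0$. By \eqref{eq:skew}, we can fix $\beta$ such that $\eta:=\E_0F(X,M)>0$.

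Let $V\in\R^p$ be independent of the data, with $V_0=0$ and $V_{lj}=\beta Y_{lj}/\sqrt J$ for independent copies $Y_{lj}$ of $Y$. Then $|V|\le C$ and $\E_V[VV^\top]\preceq(C/J)\Id$. We claim that
\begin{equation}\label{eq:excess}
\frac1T\E_V\big[L_T(f)-L_T(f+V)\big]=\frac12\E_V\big[V^\top\hat IV\big]+\eta+o_P(1).
\end{equation}
Indeed,
\[
L_T(f)-L_T(f+V)=\int_0^Td(x_t,H_t^\top V)\,dt-\int_0^T\log\frac{\phi(x_t+H_t^\top V)}{\phi(x_t)}\,d\tilde N_t .
\]
After averaging over $V$, the last integrand is bounded by $CM_t$, so the last integral is $O_P(\sqrt T)$. When all the $n_{lj}(t)$ are at most one, $H_t^\top V$ has the law of $S_{M_t}$. The other times have expected proportion $O(1/J)$, because the intensities are bounded, and they are negligible by Cauchy--Schwarz. Moreover, $|F(x_t,M_t)-F(x_t^0,M_t)|\le C(1+M_t)^3\|f-f_0\|_\infty$. Lemma~\ref{lem:lln}, applied to $F(x^0_t,M_t)$, now gives \eqref{eq:excess}.

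\paragraph{Step 3: many eigenvalues are large.} For $\delta\in(0,1)$, let $\Xi$ be the orthogonal projector onto the span of the $e_i$ with $\kappa_i>1+\delta$, and let $n_\delta$ be its rank. Set $V'=\hat I^{-1/2}\Xi\hat I^{1/2}V$. By Lemma~\ref{lem:lik}(b),
\[
\E_V|V'|^2\le\frac CJ\big\|\hat I^{-1/2}\Xi\hat I^{1/2}\big\|_F^2\le\frac{Cn_\delta}J .
\]
Since $\hat I^{1/2}(V-V')=(\Id-\Xi)\hat I^{1/2}V$, we also have $(V-V')^\top P(V-V')\le(1+\delta)T\,V^\top\hat IV$. We apply \eqref{eq:key} to $v=V-V'$, and use that $L_T$ is $CT$-Lipschitz:
\[
\frac{1+\delta}2V^\top\hat IV\ge\frac{L_T(f)-L_T(f+V)}T-C|m-f|-C|V'|-o(1).
\]
We average over $V$ and use \eqref{eq:excess}. This gives
\[
\eta\le C\delta+C\sqrt{n_\delta/J}+o_P(1),
\]
with $C$ independent of $\delta$. Fix $\delta$ such that $C\delta+C\sqrt\delta<\eta/2$. Then $n_\delta\ge\delta J$ w.h.p.

Let $s^2=\tr(T\hat I)^{-1}$, which is of order $J/T$. We have $T\tr P^{-1}=\sum_i\kappa_i^{-1}e_i^\top\hat I^{-1}e_i$. The numbers $e_i^\top\hat I^{-1}e_i$ lie between two positive constants, and they sum to $Ts^2$. With Step 1, we obtain $\tr P^{-1}\le(1-c_1)s^2$ w.h.p., for a constant $c_1>0$. By Chebyshev's inequality, $r_T^2\le\tr P^{-1}+\sqrt{2/\alpha}\,\|P^{-1}\|_F$, and $\|P^{-1}\|_F\le C\sqrt J/T=o(s^2)$. Hence, for a small constant $\epsilon_0>0$, w.h.p.
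\begin{equation}\label{eq:radius}
(1+\epsilon_0)r_T\le(1-\epsilon_0)s .
\end{equation}
Similarly, \eqref{eq:det} gives $\Delta\ge\frac12\delta J\log(1+\delta)-o_P(J)$. With $\delta_T=J^2/T$, this applies to all fits with $\Delta\le J$. This proves (iii), after decreasing $\epsilon_0$ if needed.

\paragraph{Step 4: coverage.} Let $\Lambda_T(\cdot|N)$ be the conditional law of $f$ given the data under $\bar\PP$. It is proportional to $e^{L_T}d\Lambda_T$. We apply Lemma~\ref{lem:laplace} with $R_T=o(\tau_T\sqrt T)$. W.h.p., $f\in\cB$ and $|f-f_{0,J}|\le2\tau_T\sqrt p$. The oscillation on $\cB$ of the log-density of $\Lambda_T$ is then at most
\[
CJ\Big(\frac{R_T}{\tau_T\sqrt T}+\frac{R_T^2}{\tau_T^2T}\Big)=o(J),
\]
and that of $\log\pi$ is at most $CJR_T\sqrt{J/T}=o(J)$. Therefore, the density of $\Lambda_T(\cdot|N)$ is at most $e^{o_P(J)}\gamma$ on $\cB$.

Let $\mathcal C\subset\R^p$ be a set that depends only on the data, with $\Gamma(\mathcal C)\le2e^{-cJ}$ w.h.p. The set $\cB$ also depends only on the data, so bounded convergence gives
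\begin{equation}\label{eq:transfer}
\bar\PP(f\in\mathcal C)\le\bar\PP(f\notin\cB)+\bar\E\big[\Lambda_T(\mathcal C\cap\cB|N)\big]\to0 .
\end{equation}
Under $\Gamma$, the variable $|g-\hat f|^2$ is a weighted sum of $p$ independent $\chi^2_1$ variables, with weights of order $1/T$ that sum to $s^2$. Chernoff's bound gives, for each $\epsilon>0$,
\begin{equation}\label{eq:shell}
\Gamma\big(\big||g-\hat f|-s\big|\ge\epsilon s\big)\le2e^{-c_\epsilon J}.
\end{equation}

To prove (i), choose $\delta_T\to0$ such that $\Delta_T\le\delta_TT/J$ w.h.p. Among the balls of a given radius, the one centred at $\hat f$ has the largest $\Gamma$-mass \citep{anderson}. By \eqref{eq:radius} and \eqref{eq:shell}, we can thus apply \eqref{eq:transfer} to $\mathcal C=\{|g-m_T|\le(1+\epsilon_0)r_T\}$.

To prove (ii), note that Lemma~\ref{lem:laplace} and \eqref{eq:shell} give $\Pi(|g-\hat f|\le(1-\epsilon')s\,|N)\to0$ for each $\epsilon'>0$. Hence $r_T^\Pi\ge(1-o_P(1))s$. By \eqref{eq:shell} again, \eqref{eq:transfer} applies to $\mathcal C=\{|g-\hat f|>(1+\epsilon)r^\Pi_T\}$. \qed

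\subsection{Proof of Proposition~\ref{prop:gap}}

Take $Q_2=\Pi_A(\cdot|f,N)$, and let $\bar\Omega=\int\Omega\,dQ_2$. In the sigmoid scheme, the latent points have intensity $\theta\sigma(-x_t)$ given $f$. The mark of an observed or latent point at $t$ has mean $w(x_t)$. Thus
\[
\bar\Omega=\int_0^Tw(x_t)H_tH_t^\top\big(dN_t^1+\theta\sigma(-x_t)\,dt\big).
\]
In the softplus scheme, the weight of $dN^1_t$ is an average of $w(x_t-u)$ over $u$, and that of $dt$ is $\theta w(x_t)$. In both cases, $b$ is $Q_2$-integrable, and Lemma~\ref{lem:lik}(a) gives $\bar\Omega\preceq CT\,\Id$ w.h.p.

With $S$ as in \eqref{eq:chain}, we have $S(f)=0$, and $\ell-S$ is quadratic with Hessian $-(\bar\Omega+\Sigma^{-1})$. For $Q_1=\cN(f,\Id/T)$, the divergence \eqref{eq:chain} is therefore
\[
\frac p2\log\frac T{2\pi e}-\ell(f)+\frac{\tr(\bar\Omega+\Sigma^{-1})}{2T}.
\]
By Lemma~\ref{lem:laplace}, $\ell(f)=\frac p2\log T+O_P(J)$, so this quantity is $O_P(J)$. \qed

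\end{document}
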